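# Over-the-Air Federated Distillation Leaks at the Order of Its Uplink Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**—In over-the-air federated distillation (FD), a wireless device (WD) keeps its model and uploads only a $K\times K$ table of class-averaged predictions. This narrow interface is believed to hide individual records, and differential privacy (DP) noise has been calibrated accordingly. We determine, up to constant factors, what the interface reveals to a parameter server (PS) that chooses its broadcasts, even when every broadcast must consist of probability vectors. For two-layer leaky-ReLU networks trained from a small initialization, we prove that a data-independent sequence of class-level soft labels can implement any learning rule. We then show that such a sequence can make a WD transmit any binary encoding of its dataset, at constant amplitude, during a constant fraction of the rounds. Protecting one record therefore requires the same order of noise as protecting all $B$ records of a WD. If the noise is calibrated to a sensitivity of order $1/B$ and $B$ is large, the PS recovers the entire dataset. The results are information-theoretic, and we give no bound on the number of rounds.

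## I. Introduction

Federated distillation replaces the exchange of model parameters by the exchange of model outputs [1]. In its class-averaged form, a round costs $K^2$ symbols for $K$ classes, whatever the model size, and a multiple-access channel can average the uploads [2].

Hu, Yan and Zhang [3] add DP to this system. They bound the effect of one record on an upload by $\sqrt2/B$ and derive the noise level, the transceiver and the number of rounds from that bound. The bound treats the local model as fixed. But the model is trained on the private data, persists across rounds, and is driven by the PS. The question behind [3] thus remains: how much privacy does the narrow interface provide?

Known attacks use wider interfaces. A dishonest server in federated learning can overwrite the weights [4], [5], and attacks on distillation use outputs on individual public inputs [6], [7]. Gradient descent can emulate other algorithms when the network is designed for that purpose [8], [9]. It can also be steered by choosing labels for individual, known examples [10], [11], and reweighting individual examples gives local reachability [12]. Here the PS does not design the network or know the data, and it supplies only one label per class.

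Three difficulties follow. First, a few inputs must steer every neuron on every possible dataset at once. This is an ensemble control problem [13], but the vector fields are discontinuous and have abundant invariants between activation boundaries. Second, valid labels dominate the training dynamics only while the outputs are tiny, whereas a detectable upload must be large. Third, the DP noise grows with the number of rounds, so time spent on steering reduces the signal-to-noise ratio (SNR).

Our contributions are as follows. 1) We prove that class-level labels control any finite ensemble of neurons and datasets globally, subject to the known conservation law [14], [15]. 2) We turn a WD into a programmable on-off transmitter whose amplitude and duty cycle do not depend on $B$, the width, or the code. 3) We obtain matching upper and lower bounds for distinguishing datasets and for reconstructing them.

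## II. System Model

### A. FD System

There are $M$ WDs and $K\ge3$ classes. Inputs come from a finite alphabet $\mathcal X$ of vectors $x=(u,1)\in\mathbb R^d$, with $\|u\|\le1/2$ and $d\ge3$. Hence

$$\langle x,x'\rangle\ge 3/4,\qquad \|x\|<1.12. \tag{1}$$

A dataset $S$ consists of $B$ distinct inputs with labels. All WDs have the same positive, public class counts. We write $\mathcal S$ for the family of possible datasets and $\operatorname{avg}$ for the average over $(x,y)\in S$.

The local model has $m$ neurons $z_j=(a_j,w_j)$, collected in $\theta$. Its logits and predictions are

$$N_\theta(x)=\sum_{j=1}^m a_j\,\rho(\langle w_j,x\rangle),\qquad p=\operatorname{softmax}N_\theta(x),$$

where $\rho(t)=\max(t,\lambda t)$ and $0<\lambda\le1/2$. The component of $a_j$ along $\mathbf 1$ affects nothing, so we take $a_j\in E=\mathbf 1^\perp\subset\mathbb R^K$.

In round $t$, a WD uploads the average $q_t^k$ of $p$ over its records of class $k$, for each $k$. It receives a table $r_t=(r_t^1,\dots,r_t^K)$ and, as in [3], updates

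$$\theta_{t+1}=\theta_t-\eta_t\nabla_\theta\operatorname{avg}\big[-\ln p_y+\gamma\|p-r_t^y\|^2\big],\qquad \eta_t=\eta_0/\sqrt t. \tag{2}$$

Any fixed slope in $[\lambda,1]$ may be used at the kink of $\rho$. All WDs start from a public point $\theta_1=\alpha\vartheta$, where $\alpha>0$ is the initialization scale.

### B. Over-the-Air Knowledge Aggregation

After channel inversion, the PS observes

$$Y_t^k=\frac1M\sum_{i=1}^Mq_{i,t}^k+\sigma Z_t^k,\qquad 1\le t\le T,$$

where the $Z_t^k$ are independent standard Gaussian vectors. The variance $\sigma^2$ includes both artificial and channel noise. We measure the total SNR of one WD by

$$\Gamma=\frac{T}{M^2\sigma^2}.$$

For a target of $(\varepsilon,\delta)$-DP, the privacy-limited design in [3, Eq. (20)] gives

$$\Gamma=\frac{B^2\varepsilon^2}{4\ln(1/\delta)}\quad\text{for every }T. \tag{3}$$

### C. Threat Model

***Definition 1:*** A *valid schedule* is a sequence $r_1,\dots,r_T$, fixed before training and independent of the actual data, in which every $r_t^k$ is a probability vector.

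Our PS broadcasts a valid schedule and listens. The WDs follow (2), and all prescribed noise is added. Projecting the broadcasts onto the simplex has no effect on this PS.

## III. Theoretical Analysis

We use three assumptions.

- ***Assumption 1:*** Every $S\in\mathcal S$ satisfies $\operatorname{avg}xx^\top\succeq\kappa I$ for a fixed $\kappa>0$. The alphabet lies outside the Lebesgue-null set of Lemma 1 in Appendix A.
- ***Assumption 2:*** The neurons of $\vartheta$ satisfy $0<\|a_j\|<\|w_j\|$, and no two $w_j$ are parallel.
- ***Assumption 3:*** The distillation weight satisfies $\gamma>K(K-1)/2$.

### A. Controllability Analysis

Let $\bar p=\mathbf 1/K$, and let $\mathbf 1_k$ be the $k$-th coordinate vector. We use the tables

$$r^k=\bar p-\frac K{2\gamma}(\mathbf 1_k-\bar p)+\frac{K\zeta}{2\gamma}v_k,\qquad v_k\in E,\ \|v_k\|\le1.$$

By Assumption 3, their rows are probability vectors when the constant $\zeta>0$ is small. Up to an additive constant, the loss of a record is then

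$$\ell_y(N)-K\zeta\langle v_y,p\rangle,\qquad \ell_y=Kp_y-1-\ln(Kp_y)+\gamma\|p-\bar p\|^2\ge0. \tag{4}$$

Let $V$ be $-1/\zeta$ times the gradient of this loss in $N$. Update (2) is an Euler step of length $\zeta\eta_t$ for

$$\dot a_j=\operatorname{avg}V\rho(\langle w_j,x\rangle),\qquad \dot w_j=\operatorname{avg}\langle V,a_j\rangle s_{jx}x,\qquad s_{jx}\in\partial\rho(\langle w_j,x\rangle). \tag{5}$$

The loss has bounded first and second derivatives in $N$, and $V=v_y$ at $N=0$. Thus, for some $C=C(K,\gamma,\zeta)$,

$$\|V\|\le C,\qquad \|V-v_y\|\le C\|N\|. \tag{6}$$

When the outputs are small, the neurons therefore decouple, as observed in [16]. Define class weights and potentials by

$$\pi_0(y)=1,\qquad \pi_1(y)=\mathbb 1\{y=1\},\qquad \pi_2(y)=\Big(1-\frac1{2y}\Big)\mathbb 1\{y\ne1\},$$

$$H_l(w)=\operatorname{avg}\pi_l(y)\rho(\langle w,x\rangle).$$

For a unit vector $e\in E$, the choice $v_k=\pi_l(k)e$ gives the limiting dynamics

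$$\dot a=H_l(w)\,e,\qquad \dot w\in\langle e,a\rangle\,\partial H_l(w). \tag{7}$$

Lemma 2 shows that (7) defines an invertible flow. A *word* is a finite composition of such flows, and its *duration* is their total running time.

An *ensemble* is a finite set of members. Member $i$ has a dataset $S_i$, a constant $c_i\le0$, and a state in

$$Q_i=\{(a,w):\|a\|^2-\|w\|^2=c_i,\ w\ne0\}.$$

A word acts on all members simultaneously, each through its own dataset. Let $\Omega\subset\prod_iQ_i$ be the open dense set on which every $a_i\ne0$ and no two members with the same dataset have parallel $w$.

***Proposition 1:*** Any configuration in $\Omega$ can be mapped to any other by a word.

*Proof:* See Appendix A.

***Theorem 1:*** Suppose that Assumptions 1–3 hold. Let $S\mapsto\theta^*(S)$ be any map from $\mathcal S$ to networks of width $m$, and let $\beta,\eta_0>0$. There is a valid schedule such that, for all sufficiently small $\alpha$,

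$$\big\|\alpha^{-2}N_{\theta_{T+1}(S)}(x)-N_{\theta^*(S)}(x)\big\|\le\beta$$

for every $S\in\mathcal S$ and every $x=(u,1)$ with $\|u\|\le1/2$.

*Proof:* See Appendix B.

The factor $\alpha^{-2}$ does not change the predicted class. In particular, taking $\theta^*$ constant lets the PS install a classifier of its choice on every WD without knowing any of the data.

### B. Signalling Analysis

Theorem 1 alone says nothing about privacy, because the resulting uploads differ by only $O(\alpha^2)$. The next theorem produces large and sustained differences. Fix a unit vector $e\in E$ and put

$$X_t(S)=\langle e,\operatorname{avg}p\rangle,$$

evaluated at $\theta_t(S)$. This is a public convex combination of the numbers $\langle e,q_t^k\rangle$.

***Theorem 2:*** Suppose that Assumptions 1–3 hold. There is a constant $c=c(K,\gamma,\lambda,\kappa)>0$ with the following property. Let $f:\mathcal S\to\{0,1\}^n$ be any code and let $\beta>0$. If $\alpha$ is sufficiently small, and $\eta_0$ is sufficiently small given $\alpha$, then there are a valid schedule of some length $T$ and disjoint sets of rounds $I_1,\dots,I_n$ with $|I_b|\ge cT/n$ such that, for all $S\in\mathcal S$ and $t\in I_b$,

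$$X_t(S)\ge c\ \text{ if }f_b(S)=1,\qquad |X_t(S)|\le\beta\ \text{ if }f_b(S)=0.$$

*Proof:* See Appendix C.

The constant $c$ does not depend on $B$, $|\mathcal X|$, $m$, $n$ or $f$. The proof uses one neuron as a transmitter and repeatedly returns it to a growing or a shrinking trajectory. Riding unstable trajectories by occasional corrections is an idea from the control of chaos [17].

## IV. Privacy Limits of Over-the-Air FD

A mechanism is $\mu$-Gaussian DP ($\mu$-GDP) for a pair of datasets if distinguishing them is at least as hard as distinguishing $\mathcal N(0,1)$ from $\mathcal N(\mu,1)$ [18].

***Theorem 3:*** In (a) and (b), one WD is unknown and the PS knows the data of the others.

**(a) Converse.** For every model and every PS, including an adaptive one, the transcript is $\sqrt{2K\Gamma}$-GDP for every pair of datasets. It carries at most $K\Gamma$ nats about $S$. A uniform $S\in\mathcal S$ is recovered with probability at most $(K\Gamma+\ln2)/\ln|\mathcal S|$.

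Under Assumptions 1–3, there is $c'=c'(K,\gamma,\lambda,\kappa)>0$ such that the following hold when $\alpha$ and then $\eta_0$ are sufficiently small.

**(b) Distinguishing.** For any $S\ne S'$ in $\mathcal S$, including neighbors, some valid schedule admits a test between them with both error probabilities at most $e^{-c'\Gamma}$.

**(c) Reconstruction.** Suppose that $J\le M$ WDs are unknown. A single valid schedule lets the PS recover the multiset of their datasets, whatever they are in $\mathcal S$, with error probability at most $|\mathcal S|^Je^{-c'\Gamma/J}$.

*Proof:* See Appendix D.

Part (a) holds even for a WD that colludes with the PS. Parts (b) and (c) show that a WD following the protocol leaks the same amount up to a constant factor. For one WD, reconstruction becomes possible at $\Gamma=\Theta(\ln|\mathcal S|)$.

For a fixed privacy level, the noise variance must be of order $T/M^2$, and this order suffices. It does not decrease with $B$, so the variance in [3] is too small against such a PS by a factor of order $B^2$.

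Under calibration (3), membership is decided with error $\exp(-\Omega(B^2\varepsilon^2/\ln(1/\delta)))$. Since $\ln|\mathcal S|\le B\ln(K|\mathcal X|)$, the whole dataset is recovered with probability at least $1-1/|\mathcal S|$ once

$$B\ \ge\ \frac{8\ln(K|\mathcal X|)\,\ln(1/\delta)}{c'\,\varepsilon^2}.$$

## V. Discussion

The PS in [3] is honest but curious, whereas ours chooses its broadcasts. Theorem 2 shows that the sensitivity bound in [3, Lemma 1] fails once the dependence of the model on the data is counted. We do not determine the true privacy loss under honest broadcasts.

Our schedules are computed by simulating all datasets in $\mathcal S$. We have no useful bounds on $T$, $1/\alpha$ or $1/\eta_0$, and we have not optimized the constants. The results rule out privacy guarantees based on the interface alone, but they do not give a practical attack. Theorem 1 likewise lacks the polynomial running time that [8] obtains with designed networks.

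The proofs cover two-layer leaky-ReLU networks without an output bias. Some genericity is necessary in Proposition 1: if a reflection preserves a labeled dataset, no flow (7) crosses its mirror.

## VI. Conclusions

Class-level soft labels suffice to program local training and to read private data at the order of the uplink capacity. Against an active PS, record-level privacy in FD needs device-level noise, a restriction on local training, or a check that the broadcasts are honest. Whether comparable leakage occurs within polynomially many rounds remains open.

## Appendix A: Proof of Proposition 1

A *wall* is a hyperplane $\langle w,x\rangle=0$ for an input $x$ of $S$. Each chamber between walls has a slope pattern $s\in\{\lambda,1\}^B$, on which

$$\nabla H_l=g_l:=\operatorname{avg}\pi_l(y)s_xx.$$

By (1), $\langle g_l,x\rangle>0$ for every input $x$. For an input $x$ of $S$, set $R(S,s,x)=\langle g_2,x\rangle/\langle g_1,x\rangle$.

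***Lemma 1:*** For almost every alphabet, $R(S,s,x)=R(S',s',x')$ implies that $S=S'$, $x=x'$, and $s$ is proportional to $s'$.

*Proof:* There are finitely many such equations, and each is polynomial after clearing denominators. It suffices to derive the conclusion when one holds identically.

Restrict every input to the form $(t_x,0,\dots,0,1)$. Then $\langle g_l,x\rangle=P_l=\sigma_l+t_xL_l$, where $\sigma_l>0$, and $L_1,L_2$ are nonzero linear forms with nonnegative coefficients and disjoint supports. Since $P_l$ has no linear part, a real factorization would have the form $\sigma_l(1+A)(1-A)$ with $A$ linear. This is impossible because $t_xL_l$ takes positive values. So $P_1,P_2$ are irreducible, and they are not proportional.

The identity $P_2P_1'=P_2'P_1$ now gives $P_l'=\omega P_l$ for one $\omega>0$. The greatest common divisor of the two quadratic parts is $t_x$. Hence $x=x'$ and $L_l'=\omega L_l$. From $L_1$, the number $\omega$ is an integer power of $\lambda$. The nonzero values of $\pi_2$ are distinct and lie in $[3/4,1)$, so the ratio of two different ones is not a power of $\lambda$. Thus the labels agree and $s'=\omega s$. ∎

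***Lemma 2:*** System (7) has unique solutions for all real times, continuous in time, in $e$ and in the initial state. Its flow commutes with positive scalings, conserves $\|a\|^2-\|w\|^2$, and is inverted by replacing $e$ with $-e$.

*Proof:* Along a solution of $dw/d\varsigma\in\partial H_l(w)$, each $\langle w,x\rangle$ increases at a rate bounded below. Each wall is therefore crossed once, and the chambers before and after any point are determined. Hence a unique polygonal *gradient line* $w(\varsigma)$, $\varsigma\in\mathbb R$, passes through each point.

Put $b=\langle e,a\rangle$. Where $b\ne0$, a solution of (7) follows its gradient line according to the Lipschitz system $\dot\varsigma=b$, $\dot b=H_l(w(\varsigma))$. A zero of $b$ with $H_l\ne0$ is isolated, so this description extends across it. If $b=H_l=0$ at some time, Gronwall's inequality makes the solution constant. This proves existence and uniqueness.

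Limits of solutions are solutions, which gives continuity. The remaining claims follow from homogeneity and substitution. ∎

Next fix $e$, and write $a$ for the scalar $\langle e,a\rangle$, the only component that moves. Each member lies on a connected hyperboloid $a^2-\|w\|^2=\tilde c_i$, where we assume $\tilde c_i<0$. Let $\varphi_1^t,\varphi_2^t$ be the flows of $H_1,H_2$. Within a chamber they are linear, with symmetric generators

$$A_l(a,w)=(\langle g_l,w\rangle,\ ag_l).$$

Let $\Sigma$ consist of the configurations in which some member has $a=H_1=H_2=0$, or two members with the same dataset are positive multiples of each other. This set is invariant, closed and semialgebraic, and it has codimension at least two. Its complement is therefore connected.

***Lemma 3:*** The group generated by $\varphi_1,\varphi_2$ acts transitively on the complement of $\Sigma$.

*Proof:* The group acts by homeomorphisms, so an orbit with an interior point is open. By connectedness, it suffices to find an interior point in every orbit outside $\Sigma$.

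Let $\nu_l(w)$ be the distance from the origin to the gradient line of $H_l$ through $w$. It is continuous and positively homogeneous. Call member $i$ *free* if $\nu_1(w)^2>-\tilde c_i$, an open condition. Along $\varphi_1$, a free member has $|a|$ bounded below and crosses each of its walls exactly once. Its crossing times depend continuously on its state.

A *corner* is a simultaneous crossing of two walls by one member. A *tie* is a simultaneous crossing by two members. In Steps 1–4 all members are free, and we use the words

$$\Phi_h^t=\varphi_1^{-t}\varphi_2^h\varphi_1^t.$$

*Step 1: Removing corners.* Suppose that a member lies on several walls at time $\tau$. For small $h>0$, the map $\varphi_2^h$ moves it into the chamber that $\varphi_1$ enters after $\tau$. Running that chamber's linear $\varphi_1$-dynamics backward reaches each of these walls $x$ after time $hR(S,s,x)+O(h^2)$.

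By Lemma 1 the ratios differ, so one wall is reached first and alone. Thus $\Phi_h^\tau$ splits the corner, while distinct crossing times remain distinct. Finitely many such moves remove all corners.

*Step 2: Variations.* Assume there are no corners, and shift time so that no crossing occurs at $0$. If no crossing occurs at $t$, then $\Phi_h^t$ is smooth near the configuration $z$ and $h=0$. Put $\chi(t)=\partial_h\Phi_h^tz|_{h=0}$.

Transport a covector $P=(P_i)$ by the adjoint linearization of $\varphi_1$, so that $\dot P_i=-A_1P_i$ between crossings. Then

$$\langle P(0),\chi(t)\rangle=\sum_i\psi_i(t),\qquad \psi_i(t)=\langle P_i(t),A_2z_i(t)\rangle.$$

Consider a crossing of the wall $x$. Write $\mathbf n=(0,x)$, and use superscripts $\mp$ for values before and after it. We have $g_l^+-g_l^-=\omega_lx$, where exactly one of $\omega_1,\omega_2$ is nonzero. In particular, $R^+\ne R^-$.

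Differentiating the crossing time shows that variations are multiplied by $\Xi=I+\omega_1\mathbf n\mathbf n^\top/\langle g_1^-,x\rangle$. Hence $P_i^-=\Xi P_i^+$, and

$$\psi_i^+-\psi_i^-=a(\omega_2-\omega_1R^-)\langle P_i^+,\mathbf n\rangle,\qquad \langle P_i^-,\mathbf n\rangle=\frac{\langle g_1^+,x\rangle}{\langle g_1^-,x\rangle}\langle P_i^+,\mathbf n\rangle. \tag{8}$$

Both coefficients are nonzero. If $\psi_i$ has no jump, it follows that $\langle P_i^\pm,\mathbf n\rangle=0$ and that $P_i$ is continuous.

*Step 3: Removing ties.* Among the free configurations of the orbit without corners, choose one with the fewest ties. Suppose that members $i,j$ tie at time $\tau$, with $i$ crossing the wall $x$. Let $P_i,P_j$ be the gradients of their crossing times. By minimality, no small $\Phi_h^t$ breaks the tie. Hence $\psi_i(t)=\psi_j(t)$ away from crossing times.

On either side of $\tau$, up to the adjacent crossing of $i$,

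$$P_i(t)=-\frac{e^{(\tau-t)A_1}\mathbf n}{a_i(\tau)\langle g_1,x\rangle}. \tag{9}$$

Thus $\psi_i(\tau\pm)=-R^\pm$, and likewise for $j$. By Lemma 1, the two members have the same dataset and wall, and their patterns are proportional on both sides.

The patterns are in fact equal. Distinct proportional patterns must be the two constant ones, and changing the entry at $x$ in both destroys proportionality. The members thus cross in the same direction, so $a_i$ and $a_j$ have the same sign.

Write $z_j(\tau)/a_j(\tau)-z_i(\tau)/a_i(\tau)=(0,\xi)$. Then $\langle\xi,x\rangle=0$, so $\langle g_l,\xi\rangle$ is the same on both sides. Differentiating $\psi_j-\psi_i=0$ at $\tau\pm$ gives

$$0=\langle\mathbf n,(A_2A_1-A_1A_2)(0,\xi)\rangle,\quad\text{that is,}\quad \langle g_2,\xi\rangle=R^\pm\langle g_1,\xi\rangle.$$

Since $R^+\ne R^-$, we get $\langle g_1,\xi\rangle=0$. The vector $(0,\xi)$ is therefore stationary under $A_1$ in both adjacent chambers.

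Let $\tau'$ be the next crossing by either member, if there is one; say that $i$ crosses $x'$. The $w$-component of $e^{-tA_1}\mathbf n$ is

$$x+\big(\cosh(t\|g_1\|)-1\big)\frac{\langle g_1,x\rangle}{\|g_1\|^2}\,g_1.$$

Its inner product with $x'$ is positive by (1). By (8) and (9), $\psi_i$ jumps at $\tau'$. So does $\psi_j$, and $\tau'$ is another tie of $i$ and $j$. By stationarity, its vector $\xi$ is a positive multiple of the previous one. The same argument applies backward in time.

By induction, $\xi$ is orthogonal to every input of the dataset. Assumption 1 gives $\xi=0$, so the configuration lies in $\Sigma$. This contradiction shows that there are no ties.

*Step 4: Full rank.* Suppose that $P(0)$ annihilates every $\chi(t)$, so that $\sum_i\psi_i\equiv0$. When member $i$ crosses a wall, all other summands are analytic. Hence $\psi_i$ and its derivatives have no jumps.

Write $P_i=(b,-\xi)$. By (8), this covector is continuous, and $\langle\xi,x\rangle=0$ when the wall $x$ is crossed. It satisfies $\dot b=\langle g_1,\xi\rangle$ and $\dot\xi=bg_1$. For $W=bw-a\xi$, direct differentiation gives

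$$\psi_i=\langle g_2,W\rangle,\qquad \dot W=\langle g_1,\xi\rangle w-\langle g_1,w\rangle\xi,\qquad \ddot W=\|g_1\|^2W-\langle g_1,W\rangle g_1.$$

We have $\langle g_1,\dot W\rangle=0$, and $\langle x,W\rangle=0$ at the crossing of $x$. Therefore $\langle g_1,W\rangle$ is constant for all time. At the wall of a record with $y\ne1$, the jump of $\ddot\psi_i$ is $-\omega_2\langle g_1,W\rangle\langle g_1,x\rangle$. So the constant is zero.

It follows that $\frac d{dt}(b/a)=-\langle g_1,W\rangle/a^2=0$, so $b=\omega a$ for a constant $\omega$. Then $\xi-\omega w$ is constant and orthogonal to every input, hence zero. Thus $P_i=\omega(a,-w)$ is normal to the hyperboloid.

The vectors $\chi(t)$ therefore span the tangent space of the product. If $\chi(t_1),\dots,\chi(t_k)$ is a basis, then

$$h\mapsto\Phi_{h_k}^{t_k}\cdots\Phi_{h_1}^{t_1}z \tag{10}$$

is a local diffeomorphism at $0$, and $z$ is an interior point of its orbit.

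*Step 5: Making all members free.* Along a gradient line of $H_2$, the function $H_2$ increases with slope bounded below, and $d\|w\|^2/d\varsigma=2H_2$. Under $\varphi_2$ we have $\ddot\varsigma=H_2$ and $\dot\varsigma^2=\tilde c_i+\|w\|^2$. There are three cases.

- If $\nu_2^2>-\tilde c_i$, the speed is bounded below, so $|\varsigma|\to\infty$ as $t\to\infty$.
- If $\nu_2^2<-\tilde c_i$, the acceleration has one sign and is bounded away from zero, with the same conclusion.
- If $\nu_2^2=-\tilde c_i$, then $|\varsigma|\to\infty$ in one time direction, unless $a=H_2=0$. In that event $H_1\ne0$, and a short run of $\varphi_1$ makes $a\ne0$.

Let $\bar g_l$ be the value of $g_l$ when all slopes equal one. As $|\varsigma|\to\infty$, the direction of $w$ tends to that of $\pm\bar g_2$. The function $\nu_1$ vanishes only on $\mathbb R\bar g_1$, and $\bar g_1,\bar g_2$ are not parallel by Lemma 1. Hence $\nu_1(w)\to\infty$, and the member becomes free.

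So each member can be made free on its own. Apply Steps 1, 2 and 4 to that member alone, and conjugate (10) by the word used. This gives a continuous family of words, acting as the identity on all members at $h=0$, that moves the chosen member over a neighborhood of its original state.

An arbitrarily small such move takes that member off the closed nowhere dense set $\{\nu_2^2=-\tilde c_i\}$. Do this for each member in turn. A long run of $\varphi_2$ then makes all members free. ∎

We now return to $a\in E$. Since $K,d\ge3$, the product $\prod_iQ_i$ is connected, and the complement of $\Omega$ has codimension at least two. So $\Omega$ is connected.

At $z\in\Omega$, choose a basis of unit vectors $e_1,\dots,e_{K-1}$ with $0<|\langle e_k,a_i\rangle|<\|a_i\|$ for all $i,k$. For each $k$, foliate a neighborhood of $z$ by fixing the components of all $a_i$ orthogonal to $e_k$. Near $z$, these leaves have $\tilde c_i<0$ and avoid $\Sigma$. By Lemma 3, each local leaf lies in one orbit.

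For every member, the tangent spaces of the leaves contain $\{0\}\times w^\perp$ and the vectors $(e_k,\langle e_k,a\rangle w/\|w\|^2)$. Together these span the tangent space of $Q_i$. Composing motions along the leaves and applying the inverse function theorem shows that the orbit of $z$ contains a neighborhood of $z$. Connectedness proves Proposition 1. ∎

## Appendix B: Proof of Theorem 1

We use the convergence theorem for differential inclusions [19]. If the right-hand side is upper semicontinuous with nonempty compact convex values, then every uniform limit of Euler polygons, with step sizes and total errors tending to zero, is a solution. Both (5) and (7) satisfy this hypothesis.

***Lemma 4:*** Fix a word $\Phi$, a state $z$ and $\beta>0$. There is $\iota>0$ with the following property. Consider an Euler scheme for the successive flows in $\Phi$ whose initial error, step sizes and errors in running times are at most $\iota$. Suppose that its additive errors $\Delta_t$ satisfy $\sum_t\|\Delta_t\|/(1+\|z_t\|)\le\iota$. Then the scheme ends within $\beta$ of $\Phi z$.

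*Proof:* Otherwise, take counterexamples with $\iota\to0$. The discrete Gronwall inequality bounds them uniformly. After the vanishing accumulated errors are subtracted, their polygons are uniformly Lipschitz. A subsequence converges to a solution, which ends at $\Phi z$ by Lemma 2. This is a contradiction. ∎

Take one member for each pair $(S,j)$, started at neuron $j$ of $\vartheta$. By Assumption 2, this configuration lies in $\Omega$ and all its constants $c_i$ are negative.

A rescaling $(a,w)\mapsto(\omega a,w/\omega)$ places each target neuron with $w\ne0$ on the required $Q_i$ without changing its function. A target neuron with $w=0$ is replaced by one with $a=0$. Perturb the resulting configuration slightly into $\Omega$. Proposition 1 gives a word that reaches it.

To run the flow with parameters $(l,e)$, broadcast $v_k=h_t\pi_l(k)e/(\zeta\eta_t)$, where $0<h_t\le\min(\iota,\zeta\eta_t)$. Since $\sum_t\eta_t=\infty$, the $h_t$ can be chosen to complete every flow in finitely many rounds. The schedule does not depend on $\alpha$.

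By (6), the states $\theta_t/\alpha$ for $t\le T+1$ are bounded uniformly in $\alpha$. They follow the Euler scheme with steps $h_t$ and total error $O(\alpha^2)$. Lemma 4 and the identity $N_{\alpha\theta}=\alpha^2N_\theta$ complete the proof. ∎

## Appendix C: Proof of Theorem 2

Call neuron 1 the *messenger*, with state $z$, and call the others *spectators*. The *carrier* is the table with all $v_k=e$. The *neutral table* has all $v_k=0$. Time means $\zeta\sum\eta_t$, and $\Lambda=\ln(1/\alpha)$.

The PS simulates (2) for every $S\in\mathcal S$ in advance. All decisions below refer to these simulated states, so they define a valid schedule.

We take $\Lambda$ large and then $\eta_0$ small. The symbols $o(1)$ and $O(1)$ refer to these limits and may depend on all other quantities. The construction will last at most $2\Lambda$, and it will keep

$$\|z_j\|\le e^{-0.05\Lambda}\quad(j\ge2),\qquad \|z\|\ge e^{-0.2\Lambda}\ \text{ after Stage 1}. \tag{11}$$

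The imbalance $\|a\|^2-\|w\|^2$ starts at $O(\alpha^2)$. For fixed $\Lambda$, it changes by at most a constant times $\sum_t\eta_t^2$, which tends to zero with $\eta_0$. After Stage 1, the messenger's imbalance is therefore $o(\|z\|^2)$.

On a stretch with a constant table, the compactness argument of Lemma 4 places the iterates uniformly close to a solution of (5) as $\eta_0\to0$. We analyze such stretches through these solutions, leaving slack in every estimate.

Let $F$ be the average of the loss in (4), so that $F(0)=0$. Along a solution, $\langle\dot w_j,x\rangle=0$ almost everywhere on the set where $\langle w_j,x\rangle=0$. The chain rule thus holds for any selected slopes, and $\dot F=-\zeta\|\dot\theta\|^2\le0$.

### 1) Constants independent of the family of datasets

On $E$, the function $\ell_y$ has a nondegenerate minimum at $N=0$. Assumption 1 and (11) give, for bounded $z$,

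$$\operatorname{avg}\|N\|^2\ge\tfrac14\lambda^2\kappa\|z\|^4-o(1),\qquad \max_x\|N\|\le\|z\|^2+o(1). \tag{12}$$

Hence there are $\varrho_0,c_1>0$ such that, for $\|z\|\le\varrho_0$,

$$\operatorname{avg}\ell_y\ge c_1\|z\|^4-o(1),\qquad \operatorname{avg}\langle N,\nabla\ell_y\rangle\ge c_1\|z\|^4-o(1). \tag{13}$$

Fix $\zeta$ so that the tables are valid and $3K\zeta<c_1\varrho_0^4$. By (5) and (6), the logarithm of any neuron's norm changes at rate at most some $C_1\ge2$. Choose $\varrho_1<\varrho_0$ so that $\|V-v_y\|<10^{-3}$ whenever $\|\theta\|\le2\varrho_1$. In that ball, the rate is at most $1.13$.

Put $\bar x=\operatorname{avg}x$ and $\mu_S=\|\bar x\|\in[1,1.12]$. Define

$$z^\pm=(\pm e,\ \bar x/\mu_S)/\sqrt2.$$

The limiting carrier flow, which is (7) with $l=0$, multiplies $z^\pm$ by $e^{\pm\mu_St}$.

Let $\mathcal C$ be the open cone of states for which every $\langle w,x\rangle>0$ and $a$ is a positive multiple of a vector at distance less than $10^{-3}$ from $e$. It contains $z^+$.

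Under the carrier, both $\mathcal C$ and $-\mathcal C$ are forward invariant for (5) while $\|\theta\|\le2\varrho_1$. Indeed, in $\mathcal C$ the vector $\dot a$ is a positive combination of the $V$'s. Also $\dot w$ is a positive combination of inputs, so every $\langle w,x\rangle$ increases by (1). In $-\mathcal C$ all signs are reversed.

In $\mathcal C$, we have

$$\langle e,\dot a\rangle\ge0.99\langle w,\bar x\rangle,\qquad \langle\dot w,\bar x\rangle\ge0.99\mu_S^2\langle e,a\rangle.$$

So $\langle z,z^+\rangle$ grows at exponential rate at least $0.99$. In $-\mathcal C$ all slopes equal $\lambda\le1/2$, so norms grow at rate at most $0.57$.

All constants so far depend only on $K,\gamma,\lambda,\kappa$.

### 2) Regulating the messengers

Consider the ensemble with one member per dataset and all $c_i=0$. Here $\Omega$ is the whole product. We claim that for some $D\ge1$, every configuration of unit vectors can be sent to any prescribed choice of $z^+$ or $z^-$ for each $S$, by a word of duration at most $D$.

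Fix one of these finitely many targets. The states reachable from it with at most $k$ flows and duration at most $k$ form a compact set. These sets cover $\Omega$ by Proposition 1, so one has interior by Baire's theorem. Finitely many images of that interior under words cover the compact set of unit configurations. Inverting the words proves the claim.

A *block* is such a word followed by the carrier for time $3D$. It lasts at most $4D$. In the limiting dynamics it changes each $\ln\|z\|$ by $\pm3\mu_SD$, with the sign chosen separately for each $S$.

Normalize each actual messenger by its norm at the start of a block. Its distance from the cone $\|a\|=\|w\|$ is $o(1)$, and (6) bounds its relative errors by a constant times $\|N\|$. Lemma 4 and a finite cover of the unit configurations therefore give $\varrho_2>0$ with the following property.

> If all messengers have norm at most $\varrho_2$, one block raises or lowers each $\ln\|z\|$, as desired, by an amount between $2D$ and $4D$. Raised messengers end with direction in a fixed compact neighborhood of $z^+$ inside $\mathcal C$.

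Decrease $\varrho_2$ so that $\varrho_2e^{5D}\le\varrho_1$, that $2\varrho_2^2\le\beta$, and that $F\le K\zeta$ whenever $\|\theta\|\le2\varrho_2$.

Give each messenger a *set point* of at most $\varrho_2e^{-8D}$. In each block, raise it if its norm is below its set point, and lower it otherwise. If all initial logarithmic distances are at most $\Delta$, then after time $2\Delta+O(1)$ they are all at most $4D$. The factor $2$ does not depend on $D$. This is why the final constant does not depend on $\mathcal S$.

### 3) The schedule

*Stage 1: Separation.* By Proposition 1 and Lemma 4, in time $O(1)$ we place every messenger in $\mathcal C$ and every spectator in $-\mathcal C$, all with norms of order $\alpha$. Then apply the carrier for time $0.85\Lambda$. The three rates above give

$$e^{-0.16\Lambda}\le\|z\|\le e^{-0.03\Lambda},\qquad \|z_j\|\le e^{-0.515\Lambda}\quad(j\ge2).$$

*Stage 2: Equalization.* Regulate all messengers to the set point $\varrho_2e^{-8D}$. This takes at most $0.32\Lambda+O(1)$. The spectators grow at rate at most $1.13$, so they end below $e^{-0.15\Lambda}$.

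*Stage 3: Transmission.* Put $C_2=2C_1+6$ and $L=\Lambda/(10C_1C_2n)$. For $b=1,\dots,n$, perform three operations.

1. Regulate to $\varrho_2e^{-8D}$ if $f_b(S)=1$, and to $\varrho_2e^{-8D-2L}$ otherwise. Then raise all messengers once.
2. Send a *pulse*: apply the carrier for time $L$.
3. Apply the neutral table until all messengers have norm at most $\varrho_2$.

If $f_b(S)=0$, the messenger starts the pulse with norm at most $\varrho_2e^{-2L}$ and stays below $\varrho_2$. Hence $|X_t|\le\max_x\|N\|\le\beta$ throughout the pulse.

If $f_b(S)=1$, the messenger starts in $\mathcal C$ with norm at least $\varrho_2e^{-12D}$. It reaches norm $\varrho_1$ in time $O(1)\le L/2$. At that moment, (12) gives

$$F=-\zeta\int_0^1\operatorname{avg}\langle V(hN),N\rangle\,dh\le-\frac\zeta2\operatorname{avg}\|N\|+o(1)\le-\frac{\zeta\lambda^2\kappa\varrho_1^2}{10}.$$

The loss does not increase during the rest of the pulse, and $F\ge-K\zeta X_t$ by (4). Allowing for discretization,

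$$X_t\ge\frac{\lambda^2\kappa\varrho_1^2}{20K}$$

throughout the second half of the pulse.

In either case, $F\le K\zeta$ during the pulse. By (13) and the choice of $\zeta$, the messenger never reaches norm $\varrho_0$. Under the neutral table, (5) and (13) then give

$$\frac d{d\tau}\|z\|^2=-\frac4\zeta\operatorname{avg}\langle N,\nabla\ell_y\rangle+o(1)\le-\frac{4c_1}\zeta\|z\|^4+o(1).$$

So the third operation takes time $O(1)$.

Each regulation starts at logarithmic distance at most $(2+C_1)L+O(1)$ from its set points. One symbol thus takes at most $C_2L$, and Stage 3 takes at most $\Lambda/(10C_1)$. During that time no log-norm changes by more than $0.1\Lambda$. This verifies (11), by induction over the operations, and bounds the total time by $2\Lambda$.

### 4) Counting rounds

Time $\tau$ is reached in round $(1+o(1))(\tau/2\zeta\eta_0)^2$. Let $I_b$ be the rounds in the second half of pulse $b$. That interval has length $L/2$ and starts after time $0.85\Lambda$. Therefore

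$$\frac{|I_b|}T\ge(1-o(1))\frac{0.85\Lambda L}{(2\Lambda)^2}\ge\frac1{50C_1C_2n}.$$

Theorem 2 follows with $c=\min\{1/(50C_1C_2),\ \lambda^2\kappa\varrho_1^2/(20K)\}$. ∎

## Appendix D: Proof of Theorem 3

**(a)** Given the past broadcasts, changing one dataset changes its uploaded table by at most $\sqrt{2K}$ in Euclidean norm. Each round is therefore $\sqrt{2K}/(M\sigma)$-GDP. An adaptive composition of $\mu_t$-GDP mechanisms is $(\sum_t\mu_t^2)^{1/2}$-GDP [18], which gives the first claim.

By the chain rule, the relative entropy between any two transcript laws is at most $K\Gamma$. By convexity, so is the mutual information. Fano's inequality gives the last claim.

For (b) and (c), note that a valid schedule makes the transcript Gaussian with covariance $\sigma^2I$. If two means are at distance $\sigma\mu$, the nearest-mean test has both errors at most $e^{-\mu^2/8}$. In each round, the norm of a difference of tables is at least the absolute value of the corresponding difference of $X_t$.

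**(b)** Apply Theorem 2 with $n=1$, $f(S)=1$, $f(S')=0$ and $\beta=c/2$. Then $\mu^2\ge c^3\Gamma/4$.

**(c)** Index the symbols by all maps $b:\mathcal S\to\{1,\dots,2J\}$, and set $f_b(S)=1$ exactly when $b(S)=1$. Take $\beta=c/(4J)$.

Consider two different multisets of $J$ datasets and cancel their common elements. Disjoint nonempty multisets $\mathcal A,\mathcal A'$ remain. Fix $S\in\mathcal A$. The fraction of symbols for which $S$ sends $1$ and all of $\mathcal A'$ send $0$ is at least

$$\frac1{2J}\Big(1-\frac1{2J}\Big)^J\ge\frac1{4J}.$$

In the rounds $I_b$ of these symbols, the two sums of $X_t$ differ by at least $c-2J\beta=c/2$. Hence $\mu^2\ge c^3\Gamma/(16J)$. A union bound over at most $|\mathcal S|^J$ alternatives proves (c). Both parts hold with $c'=c^3/128$. ∎
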